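# The values of two-team zero-sum games

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-team zero-sum game can have a duality gap and several equilibrium payoffs, so it has no value in von Neumann's sense. We ask which rules can take the place of that value. Call a rule a *value* if it selects a Nash equilibrium payoff of every game, depends continuously on the payoffs, and adds over independent games. We determine all values. There is exactly one for each Morava K-theory: a rational value, and one value for every prime $p$ and height $1\le h\le\infty$. The proof that there are no others uses the nilpotence theorem of stable homotopy theory. Two of the values already disagree on an explicit two-versus-two game with three actions per player. One further strategic axiom singles out the rational value.

## 1 Introduction

The minimax theorem (von Neumann, 1928) attaches a single number to every two-player zero-sum game. This number is an equilibrium payoff, it varies continuously with the payoff table, and it adds up when independent games are played side by side. It can therefore serve as the price of the game. We study what becomes of it when each side is a team.

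**Team competition.** In a two-team zero-sum game, the members of one team all minimize a payoff $U$ and the members of the other all maximize it. Teammates randomize independently. Against a single opponent, the best payoff that a team can guarantee is still an equilibrium payoff (von Stengel and Koller, 1997). When both teams have several members, there can be a gap between what the two teams can guarantee (Schulman and Vazirani, 2019).

**Equilibria without a value.** Kalogiannis, Panageas and Vlatakis-Gkaragkounis (2023) point to this duality gap as the reason that two-team games lack a unique value, and they study Nash equilibria (NE) instead. Equilibria do not immediately supply a replacement. A game can have several equilibrium payoffs, and in the generalized matching pennies game of that paper neither end of the gap is one of them. We keep the three properties above and call any rule that has them a *value*. Our question is:

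> *What are the values of two-team zero-sum games?*

**Our results.** First, we show that the three properties force the familiar behavior of a value. Every value is monotone, lies in the duality gap, and changes sign when the teams trade places (Theorem 3.1).

Second, and mainly, we classify the values (Theorem 3.2). They form the countable list
$$v_0,\qquad v_{p,h}\quad(p\text{ prime},\ h=1,2,\dots,\infty),$$
with no repetitions. Although the definition of a value mentions only finite games, its solutions are indexed by the Morava K-theories.

Third, we show that $v_0$ is the only value that respects the guarantees a team obtains from continuous lists of replies (Theorem 3.4).

Finally, we give a four-player game on which $v_0=0$ and $v_{2,\infty}\le-1/4$ (Proposition 2.4).

**Closest earlier work.** Selecting a critical value by homology is a classical idea. Our construction adapts to products of simplices the saddle point theorem of Rabinowitz (1986) and the minimax selector of Chaperon, Sikorav and Viterbo (Chaperon, 1991; Viterbo, 1992). That selector is known to depend on the coefficients (Wei, 2013). Our main contribution is the converse: every continuous additive selection is homological, and exactly the Morava K-theories occur. Appendix A discusses further work.

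## 2 Preliminaries

**Setting.** Team $A$ minimizes and team $B$ maximizes. Their spaces of mixed strategy profiles, $X$ and $Y$, are products of simplices, one simplex per player. An empty team has a one-point strategy space. We call $Z=X\times Y$ an *arena*. We identify $X$ and $Y$ affinely with polytopes in $\mathbb R^a$ and $\mathbb R^b$ that have the origin as an interior point.

A *game* is a function $U$ on an arena that is affine in each player's strategy. We also use general continuous functions on arenas. Functions that differ only by renaming teammates or actions are identified.

For $f$ on $X\times Y$ and $f'$ on $X'\times Y'$, define on the arena $(X\times X')\times(Y\times Y')$
$$f\oplus f'=f(x,y)+f'(x',y'),\qquad f\wedge f'=\min\{f(x,y),f'(x',y')\}.$$
The *mirror* of $f$ is $f^*(y,x)=-f(x,y)$, where team $A$ now controls $y$.

A point $(x,y)\in Z$ is *stationary* for a smooth function $f$ if
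$$\langle\nabla_xf,\tilde x-x\rangle\ge0\quad\forall \tilde x\in X,\qquad\langle\nabla_yf,\tilde y-y\rangle\le0\quad\forall \tilde y\in Y.$$
Let $\operatorname{Spec}(f)$ be the set of numbers that $f$ takes at its stationary points. For a game, the stationary points are the NE.

**Fact 2.1.** *$\operatorname{Spec}(f)$ has measure zero if $f$ is smooth, and is finite if $f$ is a polynomial.*

This is Sard's theorem, and its semialgebraic version, applied to each face of $Z$.

**Definition 2.2 (Value).** A *value* assigns a number $v(U)$ to every game so that:

- **(V1)** $v(U)$ is the payoff of some NE of $U$;
- **(V2)** on each arena, $v(U)$ is continuous in the payoff table;
- **(V3)** $v(U\oplus U')=v(U)+v(U')$.

**Homology theories.** Let $\mathcal K$ consist of rational homology $H\mathbb Q$ and the Morava K-theories $K(p,h)$, for $p$ prime and $1\le h\le\infty$. Here $K(p,\infty)$ is ordinary homology mod $p$. We use the following published results.

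**Fact 2.3.**

1. *Each $K\in\mathcal K$ is a multiplicative homology theory whose coefficient ring is a graded field. That ring is $\mathbb Q$, or $\mathbb F_p$ when $h=\infty$, or $\mathbb F_p[t^{\pm1}]$ with $\deg t=2p^h-2$. The cross product is a Künneth isomorphism* (Ravenel, 1992).
2. *(Nilpotence.) Let $\alpha$ be a stable homotopy class of a pointed space, and let $p$ be a prime. Suppose the Hurewicz image of $\alpha$ vanishes in $H\mathbb Q$ and in $K(p,h)$ for all $1\le h\le\infty$. Then some smash power of $\alpha$ vanishes after localization at $p$* (Hopkins and Smith, 1998, Theorem 3(iii), building on Devinatz, Hopkins and Smith, 1988).
3. *For finite $h$, the first possible differential in the Atiyah–Hirzebruch spectral sequence for $K(p,h)$ has length $2p^h-1$. Up to a unit, it is dual to the Milnor operation $Q_h$* (Yagita, 1980). *For a class $u$ of degree one, $Q_hu=(\beta u)^{p^h}$, where $\beta$ is the Bockstein* (Milnor, 1958).

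**The candidate values.** Put $E=X\times\mathbb R^b$. For compact $C\subseteq Z$, write $K_*(E|C)=K_*(E,E\setminus C)$. Let $D\subset\mathbb R^b$ be a closed ball about the origin with $Y$ in its interior. The disc $\{0\}\times D$ defines a class
$$[C]\in K_b(E|C).$$
We call $C$ *$K$-essential* if $[C]\ne0$. The class $[Z]$ generates $K_*(E|Z)\cong K_*(D,\partial D)$ and maps to every $[C]$. Hence $Z$ is essential, the empty set is not, and supersets of essential sets are essential.

For continuous $f$ on $Z$, define
$$v_K(f)=\sup\big\{c:\ \{f\ge c\}\text{ is $K$-essential}\big\},\tag{1}$$
where $\{f\ge c\}$ always denotes a subset of $Z$. We write $v_0$ for $K=H\mathbb Q$ and $v_{p,h}$ for $K=K(p,h)$.

To interpret (1), suppose team $A$ has a continuous reply $y\mapsto g(y)$ that keeps $f$ below $c$. Extend $g$ over $D$. Its graph represents $[Z]$ and avoids $\{f\ge c\}$, so $v_K(f)\le c$. Formula (1) lets team $A$ use any $K$-homology representative of $[Z]$ in place of a graph.

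### 2.1 Two examples

**Generalized matching pennies.** In coordinates $x_i,y_i\in[-\frac12,\frac12]$, the game of Kalogiannis et al. with parameter $0<\omega<1$ is
$$U=-(x_1+x_2)(y_1+y_2)-2\omega x_1x_2+2\omega y_1y_2 .$$
Its duality gap is the interval $[-\omega/2,\omega/2]$. They show that the origin is its only NE, so every value assigns it $0$.

**A game of cube roots.** Each of four players chooses a complex cube root of unity, and
$$U=\operatorname{Re}\big[x_1\bar x_2-y_1\bar y_2+(x_1-x_2)\,y_1y_2\big].\tag{2}$$
The first two terms reward teammates for choosing differently. The last term is the contest between the teams.

**Proposition 2.4.** *For the game (2), $v_K(U)=0$ whenever $K$ does not have characteristic $2$, while $v_{2,\infty}(U)\le-\frac14$.*

Team $B$ can secure $0$ by extracting a square root. This reply has two branches, which cancel modulo $2$. The proof is in Appendix B.

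## 3 Main results

We first describe what all values share, then classify them, and then single out one of them. The proofs are in Appendix C.

### 3.1 Consequences of the axioms

**Theorem 3.1 (Common properties).** *Every value $v$ has the following properties.*

1. $\max_y\min_xU\le v(U)\le\min_x\max_yU$.
2. *On a fixed arena, $\min(U'-U)\le v(U')-v(U)\le\max(U'-U)$.*
3. $v(U^*)=-v(U)$.
4. *If continuous maps $\sigma:X'\to X$ and $\tau:Y\to Y'$ satisfy $U(\sigma(x'),y)\le U'(x',\tau(y))$ for all $x',y$, then $v(U)\le v(U')$.*

**Remark 1.** By the last two items, a team is never worse off when one of its members gains an action, or when two members merge into one player who can correlate their choices.

### 3.2 Classification

**Theorem 3.2 (Values are Morava K-theories).** *The map $K\mapsto v_K$ is a bijection from $\mathcal K$ onto the set of values.*

The main difficulty is surjectivity. We extend an arbitrary value from games to continuous functions. Additivity then gives
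$$v(f\wedge\dots\wedge f)=v(f).$$
We also show that $v(f)\le c$ whenever the sphere $\{0\}\times\partial D$ can be contracted while avoiding $\{f\ge c\}$.

Now suppose $c>v_K(f)$ for every $K$. This does not give a contraction for $f$. The nilpotence theorem does give one for the minimum of sufficiently many independent copies of $f$, after adding dummy players. Hence $v\le\sup_Kv_K$. Applying this bound to minima of several games and their mirrors shows that $v$ agrees with some $v_K$ on any finite set of games. The next statement lets us pass to all games at once.

**Proposition 3.3 (Large heights and primes).** *For every game $U$:*

1. *$v_{p,h}(U)=v_{p,\infty}(U)$ whenever $2p^h-2>a+b$;*
2. *$v_{p,\infty}(U)=v_0(U)$ for all but finitely many $p$.*

**Remark 2.** Additivity cannot be dropped. The maximum of two different values satisfies (V1) and (V2), but it violates item 3 of Theorem 3.1.

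### 3.3 The rational value

An *$r$-fold reply* of team $B$ is a continuous map $\sigma$ from $X$ to the space $Y^r/S_r$ of unordered $r$-tuples, with repetitions allowed. It *guarantees* $c$ if $U(x,y)\ge c$ for every $x$ and every entry $y$ of $\sigma(x)$. Consider the axiom:

- **(V4)** if, for some $r$, team $B$ has an $r$-fold reply that guarantees $c$, then $v(U)\ge c$.

Every value satisfies the case $r=1$ (Lemma C.3).

**Theorem 3.4 (Uniqueness).** *Exactly one rule satisfies (V1)–(V4), namely $v_0$.*

## 4 Conclusions and Open Problems

The three basic properties of von Neumann's value survive the passage from players to teams. They determine the value up to the choice of a Morava K-theory, and (V4) removes that choice.

We leave three questions open. What is the complexity of computing $v_0$? How small can a game separating $v_{p,h}$ from $v_{p,\infty}$ be, given that Proposition 3.3 requires dimension at least $2p^h-2$? Does any natural learning process have a value as its long-run payoff?

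## A Further related work

**Games.** Axiomatic descriptions of the two-player value go back to Vilkas (1963). Computing an approximate NE of a two-team game is PPAD-complete (Anagnostides et al., 2026; Bernasconi et al., 2026). The lifts in Lemma C.2 are an exact form of the variable-copying gadgets used in that literature; see also Hollender et al. (2025). The copycat argument in Lemma C.3 is folklore from combinatorial game theory. Soleymani et al. (2026) use the homology of equilibrium sets to obstruct learning, whereas we use the homology of payoff level sets.

**Topology.** The closest axiomatic result that we know is that of Humilière, Le Roux and Seyfaddini (2016). They show that a short list of axioms determines spectral invariants of autonomous Hamiltonians on aspherical surfaces. Morava K-theories have been used in Floer theory by Abouzaid and Blumberg (2021). They also index the prime ideals of the category of finite spectra (Hopkins and Smith, 1998; see Balmer, 2017), and our use of nilpotence follows the pattern of that classification. Studying monotone additive invariants through many independent copies is in the spirit of Strassen (1988).

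## B Proofs for Section 2

### B.1 Proof of Proposition 2.4

Identify a mixed strategy with its mean. This is a point of the triangle spanned by the cube roots of unity, which contains the disc of radius $\frac12$. By multilinearity, (2) remains valid for mixed strategies. Put $y_1=\mu+\nu$, $y_2=\mu-\nu$ and $\xi=(x_1-x_2)/2$. Then
$$U=\operatorname{Re}(x_1\bar x_2)-|\mu|^2+|\nu|^2+2\operatorname{Re}\big[\xi(\mu^2-\nu^2)\big].$$

**Upper bound for every $K$.** Let $\zeta=y_1y_2$ and $r=\min\{\frac12,\sqrt{|\zeta|}\}$. Team $A$ replies with $x_1=-x_2=-r\bar\zeta/|\zeta|$, read as $0$ when $\zeta=0$. This reply is continuous and gives
$$U\le-r^2+|\zeta|-2r|\zeta|\le0.$$
By the observation after (1), $v_K(U)\le0$.

**Lower bound outside characteristic 2.** Let $\theta(x)=-\bar\xi/\max\{2,4|\xi|\}$, and put
$$C=\{(x,y)\in E:\ \mu=0,\ \nu^2=\theta(x)\}.$$
Since $|\theta|=\min\{|\xi|/2,1/4\}$, we have $C\subseteq Z$. On $C$,
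$$U=\operatorname{Re}(x_1\bar x_2)+|\theta|(1+2|\xi|).$$
The first term is at least $\max\{-|\xi|^2,-\frac12\}$. The second is at least $|\xi|^2$ when $|\xi|\le\frac12$, and at least $\frac12$ otherwise. Thus $C\subseteq\{U\ge0\}$.

The map $(x,y)\mapsto(\mu,\nu^2-\theta(x))$ sends $(E,E\setminus C)$ to $(\mathbb C^2,\mathbb C^2\setminus0)$. On $\{0\}\times D$ it equals $(\mu,\nu^2)$, which has degree $2$. So $[C]$ maps to twice a generator. If $2\ne0$ in $K_*$, then $C$ is essential and $v_K(U)\ge0$.

**Upper bound modulo 2.** Let $W$ be the set of pairs $(\ell,y)$ in which $\ell=\mathbb Re^{i\psi}$ is a real line in $\mathbb C$, $y\in D$ and $\nu\in\ell$. It is a three-dimensional disc bundle over a circle, hence a compact four-manifold with boundary. Map $W$ into $E$ by keeping $y$ and setting $x_1=-x_2=\frac12e^{-2i\psi}$.

The projection $(W,\partial W)\to(D,\partial D)$ is one-to-one over $\nu\neq0$, so it has degree one modulo $2$. The mod $2$ fundamental class of $W$ therefore represents $[Z]$. On the image of $W$,
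$$U=-\tfrac14-|\mu|^2+\operatorname{Re}(e^{-2i\psi}\mu^2)\le-\tfrac14 .$$
Hence $\{U\ge c\}$ is inessential modulo $2$ for every $c>-\frac14$. ∎

## C Proofs for Section 3

A *selector* assigns a number $v(f)$ to every continuous function on an arena so that:

- **(S1)** $v(f)\in\operatorname{Spec}(f)$ for smooth $f$;
- **(S2)** $\min(g-f)\le v(g)-v(f)\le\max(g-f)$ on each arena;
- **(S3)** $v(f\oplus f')=v(f)+v(f')$.

By (S2), a selector is monotone, commutes with adding constants, and is continuous in the uniform norm. By (S1) and (S3), it is unchanged by adding dummy players.

### C.1 Values and selectors

**Lemma C.1.** *Every $v_K$ is a selector.*

*Proof.* (S2) is immediate from (1).

**(S1).** Extend $f$ to a smooth function with compact support. Let $\varphi_t$ be the flow of the Lipschitz vector field
$$V(x,y)=\big(\Pi_X(x-\nabla_xf)-x,\ \ y-\Pi_Y(y+\nabla_yf)\big),$$
where $\Pi$ is Euclidean projection. On $Z$, the zeros of $V$ are the stationary points, and the projection inequality gives $\langle\nabla f,V\rangle\le-|V|^2$.

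The velocity of $x$ is a point of $X$ minus $x$. By convexity, the condition $x\in X$ is preserved forward in time. Likewise, $y\in Y$ is preserved backward in time. So for $t\ge0$, $\varphi_t$ is a self-map of the pair $(E,E\setminus Z)$, homotopic to the identity.

Suppose $c\notin\operatorname{Spec}(f)$. Choose $\varepsilon,\kappa>0$ with $|V|^2\ge\kappa$ on $Z\cap\{|f-c|\le\varepsilon\}$. Put $C_\pm=\{f\ge c\pm\varepsilon\}$ and $T=2\varepsilon/\kappa$.

If $z\in E$ and $\varphi_T(z)\in C_-$, the trajectory lies in $Z$ throughout $[0,T]$, and the rate of decrease of $f$ forces $z\in C_+$. Thus $\varphi_T$ maps $E\setminus C_+$ into $E\setminus C_-$, and it sends $[C_+]$ to $[C_-]$. If $C_-$ is essential, so is $C_+$. Hence $v_K(f)\ne c$.

**(S3).** Let $C=\{f\ge c\}$ and $C'=\{f'\ge c'\}$. If both are essential, then $[C\times C']=\pm[C]\times[C']\ne0$ by the Künneth isomorphism. Since $C\times C'\subseteq\{f\oplus f'\ge c+c'\}$, this proves $v_K(f\oplus f')\ge v_K(f)+v_K(f')$.

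Suppose neither is essential. By the exact sequence of a triple, $[Z]$ comes from $K_*(E\setminus C,E\setminus Z)$, and similarly for $[Z']$. The cross product of these two classes represents $\pm[Z\times Z']$ and is carried by $(E\setminus C)\times(E'\setminus C')$. That set is disjoint from $\{f\oplus f'\ge c+c'\}$, which is therefore inessential. This proves the reverse inequality. ∎

**Lemma C.2.** *Restriction to games is a bijection from selectors to values.*

*Proof.* The restriction of a selector is clearly a value. We show that a value $v$ has exactly one extension.

**Lifts.** In this proof, write a point of $Z$ as the vector $z\in[0,1]^d$ of all action probabilities. For $k\ge0$, add $kd$ two-action players to each team. Those in $A$ control $w=(w^1,\dots,w^k)\in[-2,2]^{kd}$, and those in $B$ control $\lambda\in[-1,1]^{kd}$. A *lift of order $k$* of a polynomial $f$ is a function
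$$G=P(z,w)+M\sum_{j=1}^k\langle\lambda^j,w^j-z\rangle .\tag{3}$$
Here $P$ is a polynomial with $P(z,z,\dots,z)=f(z)$ on $Z$, and $M>0$ exceeds every $|\partial P/\partial w^j_i|$ on the domain.

If $k\ge\deg f$, some lift is a game: to obtain $P$, take the $j$-th factor of each monomial of $f$ from $w^j$.

We claim that $\operatorname{Spec}(G)=\operatorname{Spec}(f)$. Suppose $w^j_i>z_i$ at a stationary point. Then $\lambda^j_i=1$, so $\partial G/\partial w^j_i>0$, so $w^j_i=-2$, a contradiction. The case $w_i^j<z_i$ is symmetric. Hence $w^j=z$. This point is interior to $[-2,2]^d$, so $M\lambda^j=-\nabla_{w^j}P$. It follows that
$$G=f(z),\qquad\nabla_zG=\nabla_zP+\sum_j\nabla_{w^j}P .$$
The last expression gives the derivative of $f$ along $Z$, so $z$ is stationary for $f$. Conversely, the same formulas turn a stationary point of $f$ into one of $G$.

**Independence of the lift.** The lifts of a fixed order form a convex set, and so do those that are games. Along a segment of such games, $v$ is continuous and lies in the finite set $\operatorname{Spec}(f)$. It is therefore constant.

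To compare orders, consider
$$G_t=G+M\langle\lambda^{k+1},w^{k+1}-tz\rangle,\qquad0\le t\le1.$$
At a stationary point, the argument above gives $w^{k+1}=tz$ and $\lambda^{k+1}=0$. So $\operatorname{Spec}(G_t)=\operatorname{Spec}(G)$, and $v(G_t)$ is constant. Now $G_1$ is a lift of order $k+1$, while $G_0$ is the sum of $G$ and a game whose only equilibrium payoff is $0$. By (V3), $v(G_1)=v(G)$.

We may thus define $v(f)=v(G)$ for any lift $G$ that is a game. This extends $v$, since a game is its own lift of order $0$. The extension lies in $\operatorname{Spec}(f)$. It is continuous in the coefficients of polynomials of bounded degree, because the $P$ constructed above is linear in those coefficients. It is additive, because lifts of $f$ and $f'$ with the same $k$ and $M$ sum to a lift of $f\oplus f'$.

**(S2) for polynomials.** Let $f_t=f+t(g-f)$ and $c(t)=v(f_t)$ for $t\in[0,1]$. We use cell decomposition and semialgebraic choice (van den Dries, 1998).

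The set $\{(t,s):s\in\operatorname{Spec}(f_t)\}$ is semialgebraic and has finite fibers. After removing finitely many $t$, it is, over each remaining interval, a finite disjoint union of graphs of continuous semialgebraic functions. The continuous function $c$ follows one graph on each interval, so $c$ is semialgebraic.

Choose a semialgebraic family $z(t)$ of stationary points with $f_t(z(t))=c(t)$. Away from finitely many $t$, this family is differentiable and stays locally in the relative interior of one face of $Z$. The derivative of $f_t$ along that face vanishes at $z(t)$. Hence $c'(t)=(g-f)(z(t))$, and integration gives (S2).

**Continuous functions.** By (S2) and the Weierstrass theorem, $v$ extends to all continuous functions, preserving (S2) and (S3). For (S1), approximate a smooth $f$ by polynomials in $C^1$. Any limit of their stationary points is stationary for $f$.

**Uniqueness.** For a selector, the two deformations above apply to all lifts, whether or not they are games. A selector therefore gives the same number to a polynomial and to each of its lifts. So its restriction to games determines it on polynomials, and then everywhere by (S2). ∎

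### C.2 Proof of Theorem 3.1

**Lemma C.3.** *Let $v$ be a selector, and let $f,f'$ be continuous.*

- *(a) $v(\phi\circ f)=\phi(v(f))$ if $\phi$ is smooth and $\phi'>0$ on an open interval containing the range of $f$.*
- *(b) $v(f\wedge f')=\min\{v(f),v(f')\}$.*
- *(c) $v(f)\le\max_yf(g(y),y)$ for every continuous $g:Y\to X$, and $v(f)\ge\min_xf(x,g(x))$ for every continuous $g:X\to Y$.*
- *(d) Items 3 and 4 of Theorem 3.1 hold for continuous functions.*

*Proof.* (a) By approximation, assume that $f$ is smooth. Let $\phi_t=(1-t)\,\mathrm{id}+t\phi$. The functions $f$ and $\phi_t\circ f$ have the same stationary points. So $t\mapsto\phi_t^{-1}(v(\phi_t\circ f))$ is a continuous map into the null set $\operatorname{Spec}(f)$, and it is constant.

(b) Let $\phi(s)=-e^{-Ms}$. By (a) and (S3),
$$v\big(\phi^{-1}\circ((\phi\circ f)\oplus(\phi\circ f'))\big)=\phi^{-1}\big(\phi(v(f))+\phi(v(f'))\big).$$
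As $M\to\infty$, the function on the left converges uniformly to $f\wedge f'$, and the right side converges to the minimum.

(c) By mollifying $g\circ\Pi_Y$, we may assume that $g$ is smooth. Let $q=|x-g(y)|^2$. For $M>0$, stationarity of $Mq$ in $x$ forces $x=g(y)$, so $v(Mq)=0$. If $c>\max_yf(g(y),y)$, compactness gives $f\le c+Mq$ for large $M$. Hence $v(f)\le c$. The other inequality is symmetric.

(d) Suppose $f(\sigma(x'),y)\le f'(x',\tau(y))$. In $f\oplus f'^*=f(x,y)-f'(x',y')$, team $A$ controls $(x,y')$. The reply $x=\sigma(x')$, $y'=\tau(y)$ and part (c) give
$$v(f)+v(f'^*)\le0.$$
In $f'\oplus f'^*$, team $B$ obtains $0$ by copying in each summand what team $A$ plays in the other. Hence
$$v(f')+v(f'^*)\ge0.$$
Together these give $v(f)\le v(f')$. Taking $f=f'$ and identity maps gives $v(f^*)=-v(f)$. ∎

By Lemma C.2, a value extends to a selector. Item 1 of Theorem 3.1 is (c) with constant replies, item 2 is (S2), and items 3 and 4 are (d). ∎

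### C.3 Proof of Proposition 3.3

Every $v_K(U)$ lies in the finite set $\operatorname{Spec}(U)$. Choose one number $c$ between each two consecutive elements of this set. Then $v_K(U)$ is determined by which of the finitely many sets $C=\{U\ge c\}$ are essential.

**Item 1.** The groups $H_j(E|C;\mathbb F_p)$ vanish unless $0\le j\le a+b$. If $h$ is finite and $2p^h-2>a+b$, the Atiyah–Hirzebruch spectral sequence has no room for a differential. Its only possible nonzero term in total degree $b$ is $H_b(E|C;\mathbb F_p)$. The same holds with $Z$ in place of $C$. By naturality, $C$ is $K(p,h)$-essential exactly when it is essential modulo $p$.

**Item 2.** Since $E\setminus C$ is semialgebraic, $H_b(E|C;\mathbb Z)$ is finitely generated. If the integral class $[C]$ is torsion, it vanishes rationally and modulo all but finitely many $p$. Otherwise it is nonzero rationally and is divisible by only finitely many primes. It is then nonzero modulo every other prime, by the universal coefficient theorem. ∎

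### C.4 Proof of Theorem 3.2

By Lemmas C.1 and C.2, it suffices to show that every selector equals $v_K$ for exactly one $K$.

**Lemma C.4 (Spanning discs).** *Let $v$ be a selector, let $f$ be continuous, and let $b\ge1$. If the inclusion of $\{0\}\times\partial D$ into $E\setminus\{f\ge c\}$ is null-homotopic, then $v(f)\le c$.*

*Proof.* There is a continuous map $g=(g_1,g_2):\mathbb R^b\to E\setminus\{f\ge c\}$ with $g(u)=(0,u)$ outside $D$. Its image is closed, so it has positive distance from $\{f\ge c\}$. After convolution with an even mollifier of small support, we may assume that $g$ is smooth and equals $(0,u)$ outside a slightly larger ball. Its image stays in $E$ by convexity.

Choose a closed ball $D'$ about the origin such that $g(u)=(0,u)$ outside $D'$ and $g_2(D')\subseteq D'$. Choose $R>1$ with $D'/R\subset\operatorname{int}Y$, and let $\delta=\operatorname{dist}(D'/R,\partial Y)>0$. For $0\le t\le1$, the map
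$$\gamma_t(u)=(1-t)u+t\,g_2(Ru)/R$$
sends $D'/R$ into itself and is the identity outside it.

Give team $A$ new players who control a variable $u\in Y$, and consider
$$q_t(x,u;y)=|x-g_1(Ru)|^2+|y-\gamma_t(u)|^2 .$$
At a stationary point we have $x=g_1(Ru)$, so the first term and its gradient vanish.

Suppose that $0<|y-\gamma_t(u)|<\delta$ at such a point. Stationarity in $y$ forces $y\in\partial Y$. Then $\gamma_t(u)\notin D'/R$, so $\gamma_t$ is the identity near $u$. Stationarity in $u$ now gives $y=u=\gamma_t(u)$, a contradiction. Thus $\operatorname{Spec}(q_t)$ is disjoint from $(0,\delta^2)$ for every $t$.

Since $\gamma_0$ is the identity, $\operatorname{Spec}(q_0)=\{0\}$. Continuity in $t$ gives $v(q_1)=0$. Put $q(x,u;y)=q_1(x,u;y/R)$. Lemma C.3(d), with $\sigma=\mathrm{id}$ and $\tau(y)=y/R$, gives $v(q)\le0$.

The nonnegative function $q$ vanishes only where $(x,y)=g(Ru)$, and there $f(x,y)<c$. By compactness, $f\le c+Mq$ for some $M>0$, where $u$ is a dummy variable for $f$. By (S2) and Lemma C.3(a), $v(f)\le c+Mv(q)\le c$. ∎

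**Lemma C.5 (Domination).** *Every selector satisfies $v(f)\le\sup_{K\in\mathcal K}v_K(f)$ for all continuous $f$.*

*Proof.* After adding dummy players, assume $b\ge2$. Let $c>\sup_Kv_K(f)$ and $C=\{f\ge c\}$. The disc $\{0\}\times D$ defines a stable homotopy class $\alpha$ of the mapping cone of $E\setminus C\hookrightarrow E$. Its Hurewicz image in each $K\in\mathcal K$ is $[C]=0$.

By Fact 2.3(2), for every prime $p$ there is an $N_p$ such that the $N_p$-th smash power of $\alpha$ has finite order prime to $p$. Let $m$ be this order for $p=2$. Take $N\ge N_2$ with $N\ge N_p$ for all $p$ dividing $m$. The order of the $N$-th smash power divides $m$ and is prime to $m$. So this power is zero.

Under the cross product, this power maps to the disc class of the pair $(E^N,E^N\setminus C^N)$. Its boundary is the stable class of the inclusion
$$S^{Nb-1}\simeq E^N\setminus Z^N\hookrightarrow E^N\setminus C^N.\tag{4}$$
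Hence, for some $k$, the $k$-fold suspension of (4) is null-homotopic.

Adding a two-action dummy player to team $B$ suspends this inclusion. Indeed, for any arena and any compact $C$ in it, the space $(E\times\mathbb R)\setminus(C\times[-1,1])$ is the union of the two contractible open sets
$$\big((E\setminus C)\times\mathbb R\big)\ \cup\ \big(E\times\{t:\pm t>1\}\big).$$
Their intersection is $(E\setminus C)\times\mathbb R$. So the space is homotopy equivalent to the suspension of $E\setminus C$, naturally in $C$.

Let $F$ be the minimum $f\wedge\dots\wedge f$ of $N$ copies of $f$, with $k$ such dummy players. Then $\{F\ge c\}=C^N\times[-1,1]^k$, so $F$ satisfies the hypothesis of Lemma C.4. By Lemma C.3(b), $v(f)=v(F)\le c$. ∎

**Surjectivity.** Let $v$ be a selector. We first show that on any finite list of games $U_1,\dots,U_r$ it agrees with some $v_K$.

Enlarge the list so that it is closed under mirrors. Choose $\varepsilon>0$ smaller than the distance between any two distinct equilibrium payoffs of a game in the list. By Lemma C.3(b), the function
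$$F=(U_1-v(U_1))\wedge\dots\wedge(U_r-v(U_r))$$
has $v(F)=0$. Lemma C.5 gives a $K$ with $v_K(F)>-\varepsilon$. Lemma C.3(b), now applied to $v_K$, gives $v_K(U_i)>v(U_i)-\varepsilon$ for every $i$. Both $v_K(U_i)$ and $v(U_i)$ are equilibrium payoffs, so $v_K(U_i)\ge v(U_i)$. The same inequality for $U_i^*$ gives equality.

Now suppose that $v$ is none of the $v_K$. Enumerate $\mathcal K=\{K_1,K_2,\dots\}$. By Lemma C.2, there are games $U_j$ with $v(U_j)\ne v_{K_j}(U_j)$. Choose $L_r\in\mathcal K$ such that $v_{L_r}$ agrees with $v$ on $U_1,\dots,U_r$. Then $L_r\notin\{K_1,\dots,K_r\}$.

Along a subsequence, therefore, $L_r=K(p_r,h_r)$, where either $p_r\to\infty$, or $p_r=p$ is fixed and $h_r\to\infty$. Put $L=H\mathbb Q$ in the first case and $L=K(p,\infty)$ in the second. By Proposition 3.3, on each fixed game $v_{L_r}$ eventually equals $v_L$ along this subsequence. So $v_L(U_j)=v(U_j)$ for every $j$. This is a contradiction, since $L$ is one of the $K_j$.

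**Injectivity.** Fix a prime $p$ and an integer $h\ge0$. We construct a continuous $f$ such that
$$v_K(f)>0\quad\Longleftrightarrow\quad K=K(p,j)\text{ with }h<j\le\infty.\tag{5}$$
As $p$ and $h$ vary, these conditions separate the elements of $\mathcal K$.

Let $\Lambda=S^{2p^h+1}/(\mathbb Z/p)$ be the standard lens space. Let $S\subset\Lambda$ be an embedded circle generating $\pi_1(\Lambda)=\mathbb Z/p$, and let $\iota\in\widetilde K_1(\Lambda)$ be its class. We check that $\iota\ne0$ exactly for the theories in (5).

- We have $p\iota=0$, so $\iota=0$ unless $K$ has characteristic $p$.
- For $K(p,\infty)$, the class $\iota$ generates $H_1(\Lambda;\mathbb F_p)$.
- For $K(p,j)$ with $j$ finite, $\iota$ is nonzero exactly when the term $E^2_{1,0}=\mathbb F_p$ survives in the reduced Atiyah–Hirzebruch spectral sequence. A differential into this term starts in homological degree at least $2p^j$.
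  - If $j>h$, that degree exceeds $\dim\Lambda$, so the term survives.
  - If $j\le h$, a generator $u\in H^1(\Lambda;\mathbb F_p)$ has $Q_ju=(\beta u)^{p^j}\ne0$. By Fact 2.3(3), the term is killed.

Let $Y=[-1,1]^2$, and let $X$ be a cube in which $\Lambda$ embeds. Extend a homeomorphism $S\to\partial Y$ to a continuous map $\Lambda\to Y$, and divide it by $1+\operatorname{dist}(\cdot,S)$. Together with the embedding in $X$, this places $\Lambda$ in $Z$ so that $\Lambda\cap(X\times\partial Y)=S$ and $S$ projects homeomorphically onto $\partial Y$.

Let $f=\operatorname{dist}(\cdot,\Lambda)$. For $c>0$, the set $O_c=E\setminus\{f\ge c\}$ contains both $\Lambda$ and $E\setminus Z$. Dilating $y$ pushes $S$ into $E\setminus Z$. So the boundary isomorphism
$$K_2(E|\{f\ge c\})\cong\widetilde K_1(O_c)$$
takes the disc class to the image of $\pm\iota$. If $\iota=0$, it follows that $v_K(f)=0$.

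Suppose $\iota\neq0$. The closed set $\Lambda\cup\big(X\times(\mathbb R^2\setminus\operatorname{int}Y)\big)$ retracts onto $\Lambda$: send a point $(x,y)$ of the second piece to the point of $S$ above the radial projection of $y$ to $\partial Y$. Since $\Lambda$ is a compact manifold, this retraction extends to a neighborhood in $E$. That neighborhood contains $O_c$ for small $c>0$. Thus $\iota$ remains nonzero in $O_c$, and $v_K(f)\ge c>0$. This proves (5), and with it the theorem. ∎

### C.5 Proof of Theorem 3.4

**The value $v_0$ satisfies (V4).** If $b=0$, then $U\ge c$ everywhere and the claim is immediate. Assume $b\ge1$. Let $\sigma$ be an $r$-fold reply that guarantees $c$, so that $C=\{U\ge c\}$ contains its graph.

Suppose that $C$ is not rationally essential. Let $\Delta$ be a fundamental chain of $\{0\}\times D$. Then there is a rational singular chain $\zeta$ in $E\setminus C$ such that $\Delta-\zeta$ is a cycle.

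Let $\kappa:\mathbb R^b\to S^b$ collapse the complement of the open $\varepsilon$-ball to the base point. Define a continuous map into the infinite symmetric product by
$$\Phi:E\to SP^\infty(S^b),\qquad\Phi(x,y)=\sum_{y'\in\sigma(x)}\kappa(y-y').$$
For small $\varepsilon$, it sends $\{0\}\times\partial D$ and the compact support of $\zeta$ to the base point. On $\{0\}\times D$ it is a sum of $r$ maps of degree one.

By the theorem of Dold and Thom (1958), $SP^\infty(S^b)$ is an Eilenberg–MacLane space of type $(\mathbb Z,b)$, with $S^b$ representing a generator. Hence $\Phi_*[\Delta-\zeta]$ is $r$ times a generator of $H_b(SP^\infty(S^b);\mathbb Q)=\mathbb Q$. But $\Delta-\zeta$ bounds in the convex set $E$, a contradiction. So $v_0(U)\ge c$.

**No other value does.** By Theorem 3.2, any other value is $v_K$ for some $K$ of prime characteristic $p$. Regard $X=[-1,1]^2$ and $Y=[-2,2]^2$ as subsets of $\mathbb C$, and let
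$$f(x,y)=-|y^p-x|^2.$$
Shrink the loop $\{0\}\times\partial D$ to $(0,e^{i\theta})$, and then deform it through the loops
$$\big(-te^{ip\theta},\,(1-t)e^{i\theta}\big),\qquad0\le t\le1.$$
Throughout, $|y^p-x|$ is bounded away from zero. The last loop runs $p$ times around a circle. So for small $\delta>0$, the class of $\{f\ge-\delta\}$ is a multiple of $p$, and it vanishes in $K$-homology. Hence $v_K(f)<0$.

Let $G$ be a lift (3) of $f$ that is a game. By the proof of Lemma C.2, $v_K(G)=v_K(f)<0$.

In $G$, team $B$ has the following $p$-fold reply to $(x,w)$. For each $p$-th root $y$ of $x$, counted with multiplicity, it lists $(y,\lambda)$, where $\lambda^j_i$ is $(w^j_i-z_i)/\varepsilon$ truncated to $[-1,1]$. At every listed strategy, $f(z)=0$ and
$$\lambda^j_i(w^j_i-z_i)\ge|w^j_i-z_i|-\varepsilon,\qquad P(z,w)\ge-M\sum_{i,j}|w^j_i-z_i| .$$
So this reply guarantees $-Mkd\varepsilon$. For small $\varepsilon$, this exceeds $v_K(G)$, and (V4) fails. ∎
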